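# Approximation Limits for Demand-Driven Metro Scheduling with a Root Station

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the direct timetabling problem with a root station, metro trains are scheduled one by one and may short-turn, so as to minimize passenger waiting. Schettini, Jabali and Malucelli solve it by Benders-based branch-and-cut, in a model with a waiting limit $g$. We ask which worst-case guarantees better cuts, formulations or algorithms could provide. Let $\chi=1$ if the root is a terminal and $\chi=2$ otherwise. Fix $g\ge2$, any idling limit, and $\varepsilon>0$. On horizons of $h$ time-steps, guaranteeing a factor $(1-\varepsilon)\chi g$ requires $2^{h^{\Omega(1)}}$ leaves in any Benders search whose branching and additional cuts involve only path variables. It also requires $2^{h^{\Omega(1)}}$ inequalities in any linear formulation whose constraints do not depend on the demand. Attaining this factor is NP-hard for $\chi=1$, and is NP-hard under the Unique Games Conjecture for $\chi=2$. Three stations suffice in the first case and five in the second. The factor $\chi g$ is tight when waiting times are truncated at $g$ and either trains do not idle or idling conflicts are ignored. In that setting, one minimum-cost flow computation attains it.

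*Keywords:* Metro scheduling, Short-turning, Benders decomposition, Inapproximability, Extended formulations

## 1. Introduction

A metro operator can follow fluctuations in demand by controlling each train separately and by letting some trains reverse before the terminal. The resulting scheduling models are solved by integer programming and are mostly assessed through experiments. Experiments cannot tell whether a stronger formulation, or a better family of cuts, would give a good bound for every demand.

Barrena et al. (2014) formulate non-periodic timetabling under time-dependent demand. Schettini et al. (2022b) combine individual train control with short-turning. Schettini et al. (2022a), henceforth SJM, introduce the direct timetabling problem with a root station (DTPR), in which no train may turn while it is still approaching a designated station. They give a path-based formulation (PF), derive Pareto-optimal Benders cuts in closed form, and compress lines that have few short-turning stations. Their model limits the waiting time of a passenger to $g$ time-steps, with $g=10$ in their experiments.

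Complexity results exist for neighboring problems. Daudet & Meunier (2017) study passenger waiting for a shuttle with a single route. Disser et al. (2015) prove hardness for vehicles that compete for a bidirectional track. Lauerbach et al. (2024) classify variants of line-based dial-a-ride. The closest hardness result we know is that of Liu et al. (2010), who show that minimizing weighted completion time on parallel unbounded batch machines with release dates is strongly NP-hard. A round trip resembles a batch, but their result concerns exact optimization. We know of no earlier approximation or formulation lower bound for the DTPR.

In this paper, we show that the waiting limit and the position of the root govern the worst case. Let $\chi=1$ for a terminal root and $\chi=2$ for an interior root. For fixed $g\ge2$, a fixed idling limit and fixed $\varepsilon>0$, we make four contributions:

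1) We show that a Benders search that branches and adds further cuts only in the path variables needs $2^{h^{\Omega(1)}}$ leaves to guarantee a factor $(1-\varepsilon)\chi g$.
2) We show that attaining this factor is NP-hard for $\chi=1$, and NP-hard under the Unique Games Conjecture for $\chi=2$.
3) We show that every demand-independent linear formulation with this guarantee has $2^{h^{\Omega(1)}}$ inequalities.
4) We attain the factor $\chi g$ by a network flow, provided that waiting times are truncated at $g$ and that idling is forbidden or its conflicts are ignored.

The lower bounds use three stations and one origin-destination pair when $\chi=1$, and five stations when $\chi=2$. Hence compressing a line to a few stations does not remove the difficulty.

Section 2 recalls the model and gives the upper bound. Section 3 encodes a labeling problem in a short line, and Section 4 derives the lower bounds from this encoding. Section 5 concludes. All proofs are collected in the Appendix.

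## 2. The Problem and a Flow-Based Upper Bound

We write (S$k$) for equation ($k$) of SJM.

### 2.1. Schedules

The line has stations $1,\dots,m$, a root $r$, a fleet of $\Psi$ trains and a horizon $T=\{1,\dots,h\}$. Travel between $i$ and $j$ takes $\tau_{i,j}$ time-steps and a turn takes $\rho$. A train may idle for at most $\beta$ time-steps after a turn.

A *path* $(t,\gamma,d,\ell)$ leaves $r$ at time $t$ in direction $\gamma\in\{-1,1\}$, turns at a station $d$ with $\gamma(d-r)\ge0$, and is back at $r$ at time $t+\ell$. Its duration satisfies
$$2\tau_{r,d}+\rho\le \ell\le 2\tau_{r,d}+\rho+\beta .$$
The case $d=r$ is a turn at the root. Starting times range from minus the largest duration to $h$. A *schedule* is a binary vector $x$, indexed by paths, that satisfies the following conditions.

- **(P1)** At most $\Psi$ paths start at times $t\le0$.
- **(P2)** For each $t\in T$ and each $\gamma$, the number of paths of direction $\gamma$ starting at $t$ equals the number of paths of direction $-\gamma$ ending at $t$. This number is at most one.
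- **(P3)** No idling train is in conflict with another train.

These are (S6), (S7)–(S8) and (S9), respectively. We use only one property of (P3), namely that it holds when no train idles.

### 2.2. Waiting Times

Let $\mathrm{out}^t_j(x)$ be the sum of $x$ over the paths that start at $t$ and reach $j$. Let $\mathrm{in}^t_i(x)$ be the sum over the paths that end at $t$ and have visited $i$.

There are $\bar a^t_{i,j}$ passengers from $i$ to $j$ at *equivalent time* $t$, which is their arrival time shifted by the travel time to or from the root. They have an *inbound leg* if they travel towards $r$, an *outbound leg* if they travel away from $r$, and both if they cross $r$. Thus a passenger has at most $\chi$ legs.

By Lemmas 1–3 of SJM, an inbound leg uses the first time $t'\ge t$ with $\mathrm{in}^{t'}_i\ge1$. An outbound leg uses the first time with $\mathrm{out}_j\ge1$ that is not before $t$, and not before $t'$ if there is an inbound leg. The waiting time is the time of the last leg minus $t$.

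We *truncate* waiting times at $g$: every passenger has one further option, which is always available and costs $g$. We denote the resulting total waiting time by $\mathrm{TWT}(x)$ and its minimum by OPT. SJM state $g$ as a hard limit that is meant to be inactive, and they generate no feasibility cuts. Section 3.4 explains why our lower bounds also hold for a hard or inactive limit.

### 2.3. The Upper Bound

Let $\eta^t_{i,j}\ge0$ be the waiting-time variable of the Benders master problem. The simplest cuts of SJM, obtained with $\sigma=1$ in (S45) and (S47), give one inequality per leg:
$$\eta^t_{i,j}\ge \bar a^t_{i,j}\,(1-\mathrm{in}^t_i(x)),\qquad \eta^t_{i,j}\ge \bar a^t_{i,j}\,(1-\mathrm{out}^t_j(x)).\tag{1}$$
Let $B$ be the optimal value of the continuous master problem with only these cuts. It is at most the linear relaxation value of PF, and hence at most OPT.

**Proposition 1.** *Suppose that waiting times are truncated at $g$, and that $\beta=0$ or (P3) is dropped. One minimum-cost flow computation, polynomial in the size of PF, gives a schedule $x$ with $\mathrm{TWT}(x)\le\chi gB$.*

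The use of a flow to cover trips with fixed times is classical (Arkin & Silverberg, 1987). The rest of the paper shows that its guarantee cannot be improved.

## 3. Encoding a Labeling Problem in a Short Line

The construction fills selected departure times with trains that run to a terminal, and follows the few departures that are missing. Missing departures move along disjoint tracks, as in the particle-hole duality for lozenge tilings (see Gorin, 2021). Large groups of passengers confine the tracks to prescribed lanes, and the choice of a lane encodes a label.

### 3.1. The Labeling Problem

Fix $g\ge2$, $n\ge1$ and $q\ge2$. There are two *families* $V$ and $W$, and a third family $U$ if $\chi=2$. Each has $n$ variables, numbered $0,\dots,n-1$. A *labeling* $\lambda$ gives every variable a label in $\{0,\dots,q-1\}$. A *literal* is a pair of a variable and a label. It is *true* if $\lambda$ gives that label to that variable.

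A *test* consists of one literal from each family. We number all $E=(nq)^{\chi+1}$ tests from $1$ to $E$. A test is *triggered* if its $U$-literal or its $V$-literal is true. Its cost is

- $0$ if it is not triggered;
- $1$ if it is triggered and its $W$-literal is true;
- $g$ if it is triggered and its $W$-literal is false.

Given nonnegative integer weights $\omega_e$, let $C_\omega(\lambda)$ be the weighted sum of the test costs.

### 3.2. Runs and Slots

Set
$$Y=2nq,\quad c=(E+1)Y,\quad L=2c,\quad b=4c+\chi-1,\quad H=4cL+b+1.$$
Let $M$ be the least even integer greater than $g+2\beta H$, and let $h=MH$. A *tick* is $M$ time-steps.

For $\chi=2$, a *run* is a single path. For $\chi=1$, it is a path of direction $1$ together with the following turn at the root. Table 1 specifies the lines, with symmetric travel times. A run that reaches a terminal other than the root is *long*, and any other run is *short*. Without idling, a long run lasts $b$ ticks.

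| $\chi$ | $m$ | $r$ | $\rho$ | Travel times | Run durations in ticks, without idling |
|---|---|---|---|---|---|
| 1 | 3 | 1 | $M/2$ | $\tau_{1,2}=3M/2$, $\tau_{1,3}=(4c-1)M/2$ | $1,\ 4,\ 4c$ |
| 2 | 5 | 3 | $M$ | $\tau_{3,2}=\tau_{3,4}=2M$, $\tau_{3,1}=\tau_{3,5}=2cM$ | $1,\ 5,\ 4c+1$ |

*Table 1: The two lines.*

A *slot* is a possible departure from the root at a time $Mp+i$. Here $p\in\{1,\dots,4cL+b\}$ is its tick and $i\in\{0,1,g\}$ is its *layer*. Slots have direction $1$ if $\chi=1$, and both directions occur if $\chi=2$. The *first window* consists of the slots with $p\le b$, and the *last window* of those with $p>4cL$.

For a slot $z$ before the last window, let $z^+$ be the slot reached by a long run from $z$ without idling. A *move* from $z$ leads either to $z^+$, or to a slot from which a short run without idling ends at $z^+$.

### 3.3. Open Slots and Demand

Each family has *points* $(s,y)$, with row $0\le s\le L$ and column $1\le y\le c-1$. Let
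$$P(s,y)=4\big((s+1)c-y\big).$$
We identify the point $(s,y)$ with the following slot:

- for $V$, tick $P(s,y)$, layer $0$, direction $1$;
- for $W$, tick $P(s,y)$, layer $1$, direction $1$;
- for $U$, tick $P(s,y)-1$, layer $0$, direction $-1$.

These slots are distinct. The points in the first window are exactly those of row $0$, and the points in the last window are exactly those of row $L$.

The literal with variable $j$ and label $\alpha$ is assigned the *lane* $2(jq+\alpha)\in[0,Y-2]$. The *block* of variable $j$ is the integer interval from its first lane to its last lane.

Each family also has an *offset* $f(s)$, with $f(s+1)-f(s)\in\{0,1\}$. We require $f(s)=1$ for $s\le Y$, and that $f$ be constant from row $2YE$ on. For every test $e$, we require
$$f(2Ye-1)=f(2Ye)=eY-(\text{lane of this family's literal in test } e).\tag{2}$$
Such an offset exists. The first value in (2) lies in $[2,Y]$, and $Y-1$ steps are available to reach it. Consecutive values increase by an amount in $[2,2Y-2]$, and $2Y-1$ steps are available between them.

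The *position* of the point $(s,y)$ is $y-f(s)$. Let $k_U=k_V=1$ and $k_W=q-1$. A point of family $F$ is *open* if its position is

- in row $0$, one of the first $k_F$ lanes of a block;
- in rows $1,\dots,Y-1$ and $L-Y+1,\dots,L-1$, any element of a block;
- in rows $Y,\dots,L-Y$, a lane;
- in row $L$, one of the last $k_F$ lanes of a block.

All open points have $y\le c-2$. Every slot that is not an open point is *forced*. In each layer, the two windows contain equally many forced slots. We let $\Psi$ be the total number of forced slots in the first window.

There are two kinds of passengers.

1) At each forced slot, $g\sum_e\omega_e$ *heavy* passengers travel from the root to the terminal in the direction of the slot.
2) For each test $e$, there are $\omega_e$ passengers from station $1$ to station $m$ at equivalent time $t_e=M\cdot P(2Ye,eY)$.

By (2), the slots at times $t_e$ and $t_e+1$ in direction $1$ lie on the lanes of the $V$-literal and the $W$-literal of test $e$. For $\chi=2$, the long run that ends at $t_e$ and comes from station $1$ starts at the $U$-point $(2Ye-1,eY)$. This point lies on the lane of the $U$-literal.

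### 3.4. Properties of the Encoding

**Lemma 1.** *For an open point $(s,y)$ with $s<L$, there are moves to $(s+1,y)$ and $(s+1,y+1)$ in the same family. The only other move that can end at an open point leads from $(s,y)$ in $U$ to $(s+1,y)$ in $V$.*

**Lemma 2.** *For every labeling $\lambda$ there is a schedule $x^\lambda$, independent of $\omega$ and without idling, with the following properties. Long runs leave all forced slots. In rows $Y,\dots,L-Y$, a long run leaves an open point of $U$ or $V$ exactly when its literal is false, and an open point of $W$ exactly when its literal is true. Each passenger of a test waits for exactly the cost of that test.*

**Lemma 3.** *Suppose that no heavy passenger waits in a schedule. Then it has exactly $\Psi$ trains. Each train leaves exactly one forced slot of each window, and does not idle between these two departures.*

**Lemma 4.** *If no heavy passenger waits in a schedule $x$, then $\mathrm{TWT}(x)\ge C_\omega(\lambda)$ for some labeling $\lambda$.*

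**Proposition 2.** *The constructed instance satisfies $\mathrm{TWT}(x^\lambda)=C_\omega(\lambda)$ for every $\lambda$, and $\mathrm{OPT}=\min_\lambda C_\omega(\lambda)$. It is computed in time polynomial in $g,\beta,n,q$ and the encoding length of $\omega$. Only its demand depends on $\omega$.*

In $x^\lambda$ nobody waits more than $g$, and Lemmas 3 and 4 do not use (P3). Proposition 2 and the bounds below therefore remain valid if (P3) is dropped. They also remain valid if the truncation level is raised above $g$, or if $g$ is imposed as a hard limit on the heavy and test passengers.

## 4. Lower Bounds

Throughout this section, $g\ge2$, $\beta\ge0$ and $\varepsilon\in(0,1)$ are fixed, unless stated otherwise. All instances use the lines of Table 1.

### 4.1. Benders-Based Branch-and-Cut

For a fractional path vector $x$, let $\Phi(x)$ be the sum of the optimal values of the passenger sub-problems. No collection of Benders cuts gives an estimate above $\Phi(x)$.

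A *Benders search with $R$ leaves* is a family of $R$ convex sets of path vectors that together contain all schedules. Its *bound* is the infimum of $\Phi$ over their union. This allows all Benders cuts, arbitrary branching disjunctions in $x$, and arbitrary valid cuts in $x$, up to the convex hull of the schedules at a leaf.

**Theorem 1.** *For each $\chi\in\{1,2\}$ there are $\theta>0$ and instances with arbitrarily large $h$ on which every Benders search with at most $2^{h^\theta}$ leaves has a bound smaller than $\mathrm{OPT}/((1-\varepsilon)\chi g)$.*

Taking one leaf and applying Proposition 1 gives an exact value.

**Corollary 1.** *Under the assumptions of Proposition 1, the supremum of the integrality gap of PF is $g$ for a terminal root and $2g$ for an interior root. The cuts (1) alone already guarantee these factors.*

### 4.2. Polynomial-Time Algorithms

We use two standard problems. In *Label Cover*, each edge $(v,w)$ of a bipartite graph carries a map $\pi$ on $q$ labels. The edge is satisfied if $\pi(\lambda(v))=\lambda(w)$. For every $\xi>0$ there is a $q$ for which it is NP-hard to distinguish satisfiable instances from those in which at most a fraction $\xi$ of the edges can be satisfied (Arora et al., 1998; Raz, 1998).

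In a *unique game*, the maps are permutations and the edges have rational weights that sum to one. The Unique Games Conjecture (Khot, 2002) asserts that, for every $\xi>0$ and a suitable $q$, it is NP-hard to distinguish optimal value at least $1-\xi$ from optimal value at most $\xi$. A proof was announced in a recent preprint (OpenAI, 2026). We keep the hypothesis explicit.

**Theorem 2.**

1) *With three stations, $r=1$ and a single origin-destination pair, approximating the DTPR within $(1-\varepsilon)g$ is strongly NP-hard.*
2) *With five stations and $r=3$, approximating the DTPR within $(1-\varepsilon)2g$ is NP-hard under the Unique Games Conjecture.*
3) *If $g$ is part of the input, the problem in 1) is NP-hard to approximate within $h^{1-\varepsilon}$.*

The second part uses a game with three provers, in the manner of Feige (1998).

### 4.3. Other Linear Formulations

We adopt the model of Chan et al. (2016). Fix the line, the fleet and the horizon. A *linear formulation* consists of a polyhedron $Q$, a point $Z^x\in Q$ for every schedule $x$, and an affine function $c_a$ for every demand $a$, such that $c_a(Z^x)$ is the total waiting time of $x$ under $a$. Its *size* is the number of inequalities describing $Q$. It has *gap at most $\kappa$* if $\inf_Q c_a\ge \mathrm{OPT}/\kappa$ for every demand. This includes PF with any demand-independent auxiliary variables and valid inequalities.

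For a graph $G$ and a cut $\zeta$, let $\mathrm{val}_G(\zeta)$ be the fraction of edges cut. We use the following consequence of the Sherali–Adams gap of Charikar et al. (2009) and Theorem 1.2 of Kothari et al. (2017). It is stated in the factorization form of Chan et al. (2016).

**Fact 1.** *For every $\xi\in(0,1/4)$ there is $\theta_0>0$ such that the following holds for infinitely many $N$. Consider the matrix with entries $1-\xi-\mathrm{val}_G(\zeta)$, whose rows are the $N$-vertex graphs with maximum cut value at most $3/4$ and whose columns are the cuts. Its nonnegative rank is at least $2^{N^{\theta_0}}$.*

**Theorem 3.** *For each $\chi\in\{1,2\}$ there is $\theta>0$ such that, for infinitely many $h$, some line with $2\chi+1$ stations and some fleet admit no linear formulation with gap at most $(1-\varepsilon)\chi g$ and size at most $2^{h^\theta}$.*

This bound needs no complexity assumption. Its proof combines parallel repetition with a correction term of small nonnegative rank, a device used in the reductions of Braun et al. (2018).

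## 5. Concluding Remarks

We have shown that the waiting limit $g$ bounds from below the worst-case guarantees available for the DTPR, even on lines with three stations. An interior root doubles the factor, because a crossing passenger can be delayed on either of two legs. Under the assumptions of Proposition 1, the simplest Benders cuts already attain the best possible factor.

Our instances have large fleets, long travel times and very uneven demand, so they are consistent with the small gaps that SJM observe. They show that better guarantees need assumptions on such data. One case remains open. When $\beta>0$ and (P3) is enforced, all our lower bounds hold, but we have no matching upper bound.

## Appendix: Proofs

**Proof of Proposition 1.** For each time $t$ and direction $\gamma$, take two copies of the part of the line that extends from $r$ in direction $\gamma$. The outbound copy is directed away from $r$, and the inbound copy towards $r$.

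Represent the path $(t,\gamma,d,\ell)$ by a unit-capacity arc from $d$ in outbound copy $(t,\gamma)$ to $d$ in inbound copy $(t+\ell,\gamma)$. For $t\in T$, add a unit-capacity arc from $r$ in inbound copy $(t,-\gamma)$ to $r$ in outbound copy $(t,\gamma)$. A source of capacity $\Psi$ feeds $r$ in the outbound copies with $t\le0$. In the inbound copies with $t\notin T$, the node $r$ drains into a sink.

Flows correspond to vectors $0\le x\le1$ satisfying (P1) and (P2). Each quantity $\mathrm{in}^t_i$ or $\mathrm{out}^t_j$ is the flow on a single arc, or is identically zero.

Let $D(x)$ be the sum, over all passengers and their legs, of $(1-\mathrm{in}^t_i(x))^+$ or $(1-\mathrm{out}^t_j(x))^+$ as appropriate. This is a separable convex cost with integer breakpoints. A minimum-cost flow therefore gives an integral minimizer $x^*$, which is a schedule under our assumptions.

A passenger who waits in $x^*$ contributes at least $1$ to $D(x^*)$ and at most $g$ to $\mathrm{TWT}(x^*)$. If $(x,\eta)$ attains $B$, then (1) gives $D(x)\le\chi B$. Hence $\mathrm{TWT}(x^*)\le gD(x^*)\le gD(x)\le\chi gB$. ∎

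**Proof of Lemma 1.** Moves preserve the layer. Adding $4c$ to the tick leads to $(s+1,y)$, and adding $4c-4$ leads to $(s+1,y+1)$.

For $\chi=1$, the three moves add $4c$, $4c-4$ and $4c-1$. The last one gives a tick congruent to $3$ modulo $4$, so it ends at a forced slot.

For $\chi=2$, the two moves associated with short runs keep the direction and add $4c$ and $4c-4$. The move to $z^+$ reverses the direction and adds $4c+1$. From $U$, it reaches the $V$-point $(s+1,y)$. From $V$ or $W$, it reaches a tick congruent to $1$ modulo $4$, and hence a forced slot. ∎

**Proof of Lemma 2.** We first choose disjoint *tracks*, that is, sequences of moves through open points from row $0$ to row $L$. The offset is constant in the first $Y$ steps and in the last $Y$ steps. In those steps a track may keep its position or increase it by one. In all other steps we let it follow the offset and keep its position.

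A variable of $U$ or $V$ has one track. It advances from the first lane to the lane of the assigned label during the first $Y$ steps. It advances to the last lane during the last $Y$ steps.

A variable of $W$ with label $\alpha$ has $q-1$ tracks, starting on the lanes of labels $0,\dots,q-2$. In the first two steps, those on labels at least $\alpha$ advance together by one lane. In the last two steps, those on labels below $\alpha$ do the same. In rows $Y,\dots,L-Y$, they occupy every lane of the block except that of $\alpha$.

For a slot $z$ before the last window, let $\psi(z)$ be the next point of its track, or $z$ itself if it is on no track. The map $\psi$ is injective. Operate a run from $\psi(z)$ to $z^+$, unless $\psi(z)=z^+$. Also operate a long run from each forced slot of the last window. A slot is then left by a long run exactly when it is on no track.

We check flow conservation at a slot $z'$ after the first window. It equals $z^+$ for exactly one $z$.

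- If $\psi(z)=z'$, then $z'$ is neither entered nor left.
- Otherwise $z'$ is entered once. It is also left once: by a long run if it is on no track, and by the short run associated with its predecessor on the track if it is on one.

In the first window no slot is entered, and exactly the $\Psi$ forced slots are left. Extend these $\Psi$ trains backwards and forwards by long runs. Keep the paths that start no later than $h$ and end no earlier than $1$. Each train has exactly one such path starting at a time $t\le0$, and distinct trains never meet at the root in the same direction. This gives a schedule $x^\lambda$ without idling.

Consider test $e$. If it is not triggered, all its legs are served at $t_e$. Otherwise some leg is not served at $t_e$. An inbound leg is always available at $t_e+1$. The outbound leg is available at $t_e+1$ exactly when the $W$-literal is true. The next departure in direction $1$ is the forced long run at $t_e+g$. Thus the waiting time equals the cost of the test. ∎

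**Proof of Lemma 3.** By (P1) and (P2), the operated paths form at most $\Psi$ chains, which we call trains. Since no heavy passenger waits, a long run leaves every forced slot. Such a run takes at least $bM$ time-steps, whereas two slots of one window are less than $bM$ time-steps apart. The $\Psi$ forced slots of a window are therefore left by distinct trains, and hence by all the trains.

Let train $j$ leave its two forced slots in layers $i_j$ and $i'_j$, and let it idle for $I_j$ time-steps in between. Each run lasts at least one tick and includes at most $2\beta$ idle time-steps. Thus $I_j\le2\beta H$, and $i_j+I_j<M$.

Apart from idling, all run durations are multiples of $M$. Consequently $i'_j=i_j+I_j$. The two windows have equally many forced slots in each layer, so $\sum_j i'_j=\sum_j i_j$. It follows that every $I_j$ is zero. ∎

**Proof of Lemma 4.** Retain each train from its forced departure in the first window up to and including its forced departure in the last window. By Lemma 3, all retained departures are from slots. Call a slot a *vacancy* if no retained train leaves it by a long run. Every vacancy is open. Every open point of row $0$ is a vacancy, because the only retained departures in the first window are the forced ones.

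Let $z$ be a vacancy before the last window. If no retained train visits $z^+$, set $\psi(z)=z^+$. Otherwise a retained train arrives at $z^+$ without idling. Its run is short, since $z$ is a vacancy, and we let $\psi(z)$ be the slot where that run starts.

In both cases $\psi(z)$ is a vacancy reached from $z$ by a move. The map $\psi$ is injective, because at most one run leaves a slot, and images of the first kind are unvisited while those of the second kind are visited. By Lemma 1, iterating $\psi$ from the open points of row $0$ gives disjoint tracks that end at open points of row $L$.

The $n$ tracks starting in $V$ stay in $V$, so they use all $n$ open points of its last row. No track can therefore pass from $U$ to $V$. Every track stays in its family.

A move changes the position by at most one. Consecutive blocks are separated by a position that is never open, so every track stays in its block. In rows $Y,\dots,L-Y$ only even positions are open, so every track stays on one lane there.

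Label each variable of $U$ and $V$ by the lane of its track. Label each variable of $W$ by the one lane that its $q-1$ tracks do not use. Call this labeling $\lambda$.

Between the windows, the retained trains make up the whole schedule. If test $e$ is triggered under $\lambda$, one of its legs is not served at $t_e$, so its passengers wait at least one time-step. If its $W$-literal is also false, no long run leaves in direction $1$ at $t_e+1$. None leaves at $t_e+2,\dots,t_e+g-1$ either, as these are not slot times. The passengers then wait at least $g$. Summing over the tests gives $\mathrm{TWT}(x)\ge C_\omega(\lambda)$. ∎

**Proof of Proposition 2.** Lemma 2 gives $\mathrm{TWT}(x^\lambda)=C_\omega(\lambda)$. If a heavy passenger waits in a schedule, then so does the whole group. The cost is then at least $g\sum_e\omega_e$, which bounds every $C_\omega(\lambda)$ from above. Lemma 4 covers all other schedules. The remaining claims follow from the parameter values in Section 3.2. ∎

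**Proof of Theorem 1.** Fix $q>3/\varepsilon$. Give weight one to each test whose variables all have the same index $j$, and weight zero to the others.

For each $j$, a labeling triggers $q$ tests if $\chi=1$ and $(2q-1)q$ tests if $\chi=2$. A fraction $1-1/q$ of them cost $g$. By Proposition 2,
$$\mathrm{OPT}\ge n\chi g\,q^{\chi}(1-1/q)^2.$$

Consider a search with $R$ leaves. Some leaf contains $x^\lambda$ for at least a fraction $1/R$ of the labelings. Draw $\lambda$ uniformly from those labelings. By convexity, the leaf contains $\bar x=\mathbb E[x^\lambda]$.

By subadditivity of entropy, the relative entropies of the label distributions of the individual variables, taken with respect to the uniform distribution, sum to at most $\ln R$. Let $\Delta_j$ be the sum of the $\ell_1$-distances from uniform over the variables with index $j$. There are at most $3n$ variables, so the Pinsker and Cauchy–Schwarz inequalities give
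$$\sum_j\Delta_j\le\sqrt{6n\ln R}.$$

Take a test with index $j$. Let $\mu$ be the larger of the probabilities that its $U$-literal and its $V$-literal are true, ignoring $U$ if $\chi=1$. Let $\nu$ be the probability that its $W$-literal is true. Then $\mu\le1/q+\Delta_j$ and $\mu-\nu\le\Delta_j$.

By Lemma 2, the following fractional trip is feasible for $\bar x$, with both legs using the same delay. A share $1-\mu$ has delay $0$, a share $\min(\mu,\nu)$ has delay $1$, and the rest has delay $g$. Its cost is
$$\mu+(g-1)(\mu-\nu)^+\le 1/q+g\Delta_j .$$
Heavy passengers cost nothing. There are $q^{\chi+1}$ tests per index, so
$$\Phi(\bar x)\le nq^\chi\Big(1+gq\sqrt{6\ln R/n}\Big).$$

If $\ln R\le n/(6g^2q^4)$, then $\Phi(\bar x)\le nq^\chi(1+1/q)$. Therefore
$$\mathrm{OPT}\ge\chi g(1-1/q)^3\,\Phi(\bar x),\qquad\text{where }(1-1/q)^3>1-\varepsilon.$$
Since $\mathrm{OPT}>0$ and $h$ is polynomial in $n$, the theorem follows for a sufficiently small $\theta$ and all large $n$. ∎

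**Proof of Corollary 1.** The feasible path vectors of the relaxation of PF form a Benders search with one leaf. Theorem 1 gives the lower bound for every $\varepsilon$, and Proposition 1 gives the upper bound. ∎

The last two proofs share one device. A *round* selects one variable from each family, together with a permutation of the labels for each of them. Under a labeling, each selected variable *announces* the image of its label. For each of the $q$ possible values, the round contains the test whose literals would all announce that value.

The triggered tests of a round are those whose values are announced by $U$ or $V$. Hence a round costs $1$ if all announcements agree, costs $\chi g$ if they are pairwise different, and never costs more than $\chi g$. A distribution over rounds with rational probabilities gives integer test weights after scaling by a common denominator.

**Proof of Theorem 2.** *Part 1.* Take a Label Cover instance with $A$ edges and $\xi<\varepsilon$. Let its two sides be $V$ and $W$, padded to equal size. For each edge $(v,w)$ with map $\pi$ and each label $\alpha$, add weight one to the test with literals $(v,\alpha)$ and $(w,\pi(\alpha))$.

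Each edge contributes exactly one triggered test. It costs $1$ if the edge is satisfied and $g$ otherwise. By Proposition 2, $\mathrm{OPT}=A$ in the satisfiable case, and $\mathrm{OPT}\ge(1-\xi)gA$ in the other case. All numbers are polynomially bounded, and all passengers travel from station $1$ to station $3$.

*Part 2.* Let $U$, $V$ and $W$ be copies of the right side of a unique game. Draw a left vertex with probability equal to its incident weight. Then draw three independent edges at this vertex, in proportion to their weights. Their right endpoints form a round, in which each endpoint announces the label that its edge requires of the left vertex. The scaled weights have polynomial encoding length.

Suppose the game has value at least $1-\xi$, and use an optimal labeling in all three families. The announcements agree with probability at least $1-3\xi$. The expected cost is thus at most $1+6g\xi$.

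Suppose instead that the value is at most $\xi$, and take any labeling of the three families. Given the left vertex, two families announce independently. They therefore agree with probability at most that of the second family's most likely announcement. Assigning this announcement to each left vertex defines a labeling of the game, so the overall probability of agreement is at most $\xi$. The expected cost is thus at least $2g(1-3\xi)$. For small $\xi$, the ratio of the two costs exceeds $(1-\varepsilon)2g$.

*Part 3.* Use Part 1 with $\xi=1/2$ and $g=H^k$ for a constant $k$. This is legitimate because $H$ does not depend on $g$ and the reduction is polynomial in $g$. The ratio is at least $H^k/2$, while $h=O(H^{k+1})$. Choose $k$ with $k/(k+1)>1-\varepsilon$. ∎

**Proof of Theorem 3.** Let $G$ be a graph on $N$ ordered vertices with maximum cut value at most $3/4$. Consider the following game with two provers. A uniformly random edge is drawn, and each prover independently receives a uniformly random endpoint and answers with a bit. The prover's announcement is that bit if the endpoint is the smaller one, and its complement otherwise. The provers win if their announcements agree. Whether they win is determined by their questions and answers.

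The first prover's strategy is a cut, so it leaves at least a quarter of the edges uncut. On such an edge its announcement is uniformly random and independent of the other announcement. The game thus has value at most $7/8$.

By the parallel repetition theorem (Raz, 1998), the probability of winning all of $k$ independent copies is at most $\vartheta^k$, for an absolute constant $\vartheta<1$. Fix $k$ with $3\vartheta^k\le\varepsilon/2$.

Let the variables of each family be the $k$-tuples of vertices, and let the labels be the vectors in $\{0,1\}^k$. Thus $n=N^k$ and $q=2^k$. To draw a round, choose $k$ independent edges. Each family receives its own independent random endpoint of each edge, and announces coordinatewise as above.

Any two families play the repeated game. Every labeling therefore has expected cost at least
$$\chi g(1-3\vartheta^k)\ge\chi g(1-\varepsilon/2).$$
Scale the probabilities by an integer $K_G$ and apply Proposition 2. This gives a demand $a_G$ on a line, fleet and horizon that depend on $N$ but not on $G$.

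Suppose that this setting has a linear formulation of size $R$ and gap at most $(1-\varepsilon)\chi g$. On its polyhedron,
$$\frac{c_{a_G}}{K_G}\ge\frac{1-\varepsilon/2}{1-\varepsilon}\ge1+\frac\varepsilon2 .$$

For a cut $\zeta$, label every tuple by the sides of its vertices. Let $J_G(\zeta)$ be the expected cost of this labeling. The associated schedule does not depend on $G$, and its total waiting time is $K_GJ_G(\zeta)$. By the affine form of Farkas' lemma, $c_{a_G}/K_G-1-\varepsilon/2$ is, on the polyhedron, a nonnegative constant plus a nonnegative combination of the $R$ slacks. Hence the matrix
$$A_1(G,\zeta)=J_G(\zeta)-1-\varepsilon/2$$
has nonnegative rank at most $R+1$.

For a $k$-tuple $\mathbf e$ of vertex pairs, let $u(\mathbf e,\zeta)$ count the pairs that are not cut. Let $\varphi(\mathbf e,\zeta)$ be the expected cost of the round given these edges. If $u=0$, all announcements agree and $\varphi=1$. Otherwise $\varphi\le2g$. So $1+2gu-\varphi\ge0$, and this quantity does not depend on $G$. Averaging it over the edge tuples of $G$ shows that
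$$A_2(G,\zeta)=1+2gk\,(1-\mathrm{val}_G(\zeta))-J_G(\zeta)$$
has nonnegative rank at most $N^{2k}$.

With $\xi=\varepsilon/(4gk)$, we obtain
$$A_1+A_2=2gk\,\big(1-\xi-\mathrm{val}_G(\zeta)\big).$$
Fact 1 now gives $R+1+N^{2k}\ge2^{N^{\theta_0}}$ for infinitely many $N$. Since $h$ is polynomial in $N$, we have $R>2^{h^\theta}$ for some $\theta>0$ and all sufficiently large such $N$. ∎
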